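# CAN HIGHER MOMENTS BE CERTIFIED? A $d^{\eta}$-APPROXIMATION OF EVEN $2\to q$ NORMS AND A GLOBAL-RISK GATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To certify that no single parameter update flips many protected inputs, one can bound the second moment of their gradients or the length of each gradient. Directional $q$-th moments lie between these choices, but computing them is the hypercontractive $2\to q$ norm problem. We prove that, for every fixed even $q\ge4$ and every fixed $\eta>0$, this norm can be approximated within $d^\eta$ for an arbitrary real $n\times d$ matrix. The algorithm is deterministic, finds a witnessing direction, and uses $n\,d^{O(1)}$ exact arithmetic operations and eigendecompositions. The best previous factor was $d^{1/4-1/(2q)}$, due to Hopkins and Tiegel, who asked whether $d^\eta$ is achievable. Our proof rests on a general result: for any real tensor of fixed order, one can efficiently find product vectors on a bounded tensor power that match its injective norm within $d^\eta$ per copy. We derive a higher-moment preservation gate for exact anchors, assuming bounded gradients and curvature. We also obtain robust mean estimation under a bounded $q$-th moment, within $O(d^\eta)$ of the optimal error. The running-time exponent depends on $q$ and $\eta$ and is far too large for practice.

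## 1 INTRODUCTION

A provider that permits fine-tuning inside a fixed region would like to know how many protected inputs one permitted update can flip. Anonymous (2026) gives two certificates for this risk. The spectral certificate uses the largest directional second moment of the protected gradients, and its radius scales with the square root of the risk ceiling. The pointwise certificate uses gradient lengths, and can lose the square root of the dimension. With a small ceiling and a large dimension, both can reject a region that is very safe.

Higher moments are the natural remedy. With a directional $q$-th moment, the radius scales with the $q$-th root of the ceiling, and one update is still shared by all inputs. The obstacle is computational. Maximizing this moment over updates is the $2\to q$ norm problem, whose known worst-case algorithms lose a fixed power of the dimension.

We show that, for even $q$, the power can be made arbitrarily small. The algorithm first searches for good *subspaces* in tensor powers of the instance, and then rounds one of them to a direction. Its analysis shows that any positive approximation exponent improves itself. Sections 3–5 state the results, and the appendices contain complete proofs.

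## 2 SETTING, QUANTITIES, AND PRIOR WORK

**Global risk.** We use the contract of Anonymous (2026). A protected input $x\sim\nu$ has base margin $m_0(x)>0$ and parameter gradient $g(x)$. An update $\Delta$ changes its margin to $m_\Delta(x)$. For an anchor matrix $J$ and radius $\rho$, put
$$R_\nu(\rho)=\sup\{\nu(m_\Delta\le0): J\Delta=0,\ \|\Delta\|\le\rho\}.$$
Let $P$ project onto $\ker J$, and let $d=\dim\ker J$. We assume $d\ge2$ throughout.

**Directional moments.** For the protected distribution, and for a matrix $G\in\mathbb R^{n\times d}$, define
$$M_q=\max_{v=Pv,\ \|v\|=1}\big(\mathbb E_\nu|\langle g,v\rangle|^q\big)^{1/q},\qquad \|G\|_{2\to q}=\max_{\|v\|=1}\|Gv\|_q. \tag{1}$$
For an empirical distribution, these agree up to normalization. The spectral certificate uses $M_2$. The limit $M_\infty$ is the largest projected gradient length, which is the quantity behind a pointwise certificate.

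**Tensors.** An $h$-linear form $T$ on $\mathbb R^d$ has injective norm
$$\|T\|=\max_{\|w_i\|=1}|T(w_1,\dots,w_h)|.$$
Its power $T^{\otimes s}$ is the $h$-linear form on $V_s=(\mathbb R^d)^{\otimes s}$ obtained by applying $T$ in each of the $s$ factors.

**Computation.** We count exact real arithmetic operations, comparisons, and symmetric eigendecompositions of polynomial-size matrices. We do not analyze bit complexity.

**Hypercontractive norms.** Barak et al. (2012) connected the $2\to4$ norm to small-set expansion and quantum separability. Assuming the Exponential Time Hypothesis, they ruled out a polynomial-time factor $\exp(\log^c n)$ for every $c<1/2$. A spectral bound gives $d^{1/4}$. Guth et al. (2025), combined with row sparsification, give $d^{1/6}$ for $q=4$. The closest work is Hopkins and Tiegel (2026). They obtain $d^{1/4-1/(2q)}$ for even $q$, which is $d^{1/8}$ for $q=4$, and ask whether $d^\eta$ is possible for every $\eta>0$. Dimension-free certificates are known for special distributions, including subgaussian ones (Kothari et al., 2018; Diakonikolas et al., 2025).

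**Borrowed ingredients.** Testing two copies of a tensor on maximally entangled vectors is the device of Hayden and Winter (2008). The resulting normalization also appears in Pisier's operator Hilbert space (Pisier, 1996). Multiplicativity of $2\to q$ norms is a classical consequence of Minkowski's inequality (Beckner, 1975; Barak et al., 2012). Feeding an exponent back into its own proof is in the spirit of induction on scales in harmonic analysis. The new ingredients are the subspace search and the family of inequalities used to analyze it.

## 3 SEARCHING IN TENSOR POWERS

Maximizing a multilinear form is hard. Our first result says that nearly matching its maximum becomes tractable if the solution may use boundedly many copies of the form.

**Theorem 1 (Tensor-power search).** *Fix $h\ge2$ and $\eta>0$. There is a deterministic algorithm that, given a real $h$-linear form $T$ on $\mathbb R^d$, uses $d^{O_{h,\eta}(1)}$ operations and returns an integer $1\le s\le O_{h,\eta}(1)$ and unit vectors $z_1,\dots,z_h\in V_s$ with*
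$$T^{\otimes s}(z_1,\dots,z_h)\ge\big(d^{-\eta}\|T\|\big)^s. \tag{2}$$

**Subspaces give solutions.** Restrict $T^{\otimes s}$ to subspaces $E_1,\dots,E_h$. Let $F$ be the squared Frobenius norm of the restriction, and let $N=\prod_i\dim E_i$. Each normalized projector $P_{E_i}/\sqrt{\dim E_i}$ is a unit vector in $V_{2s}$. On these vectors, $T^{\otimes 2s}$ takes the value $F/\sqrt N$.

The algorithm builds a catalogue of subspaces by a fixed number of rounds of spectral operations, and returns the best tuple. After rescaling $T$, we may assume $F\le\sqrt N$ throughout the catalogue. It remains to deduce that $\|T\|$ is small.

**A family of inequalities.** For $0\le c\le1/2$, let $[w]_c$ be the least number such that
$$\|P_Ew^{\otimes r}\|\le(\dim E)^{c/2}[w]_c^r$$
for all catalogue subspaces $E$. A small value means that $w$ is not concentrated on any small subspace known to the algorithm. Ignoring logarithms, we study the inequalities
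$$|T^{\otimes s}(w_1,\dots,w_h)|\le F^cN^a\prod_i[w_i]_c,\qquad w_i\in E_i. \tag{3}$$
At $c=1/2$, Cauchy–Schwarz proves (3) with $a=0$. Theorem 1 needs $c=0$ and small $a$.

**Why the error improves itself.** Suppose (3) holds with $a>0$ and is nearly attained. Replace one argument by the gradient of the form in that argument. To measure the gradient's concentration on a small subspace, apply (3) to that subspace. The error $N^a$ shrinks with the subspace, so the gradient is well spread at the larger parameter $c+2a$.

After replacing all $h$ arguments, we can use the inequality at the larger parameter. Repeating this reaches $c=1/2$, where there is no error. Appendix A makes the argument precise.

## 4 FROM TENSOR POWERS TO ONE DIRECTION

For a general tensor, a solution on many copies need not yield a solution on one. For a sum of even powers it does, with no loss.

**Theorem 2 (Even hypercontractive norms).** *Fix an even integer $q\ge4$ and $\eta>0$. There is a deterministic algorithm that, given any $G\in\mathbb R^{n\times d}$, uses $n\,d^{O_{q,\eta}(1)}$ operations and returns a unit vector $u$ with*
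$$\|Gu\|_q\le\|G\|_{2\to q}\le d^\eta\|Gu\|_q. \tag{4}$$

The proof applies Theorem 1 to the $q$-th moment tensor of the rows, and then removes one tensor factor at a time (Appendix B). This answers the question of Hopkins and Tiegel (2026) for every even $q$.

**Sparse vectors in a subspace.** Suppose a $d$-dimensional subspace of $\mathbb R^n$ contains a nonzero vector supported on at most $\mu n$ coordinates. Cauchy–Schwarz shows that this vector satisfies $\mathbb Ef^4\ge\mu^{-1}(\mathbb Ef^2)^2$, with expectations over coordinates. Theorem 2, applied to an orthonormal basis with exponent $\eta/4$, finds a nonzero vector in the subspace with
$$\mathbb Ef^4\ge d^{-\eta}\mu^{-1}(\mathbb Ef^2)^2.$$
Barak et al. (2014) obtained a loss of order $d^{1/3}$ when the sparse vector is close to an indicator.

## 5 A MOMENT GATE AND ROBUST MEAN DRIFT

Theorem 2 supplies a computable upper bound on $M_q$. Its validity requires no assumption about the shape of the gradient distribution beyond boundedness.

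**Theorem 3 (Higher-moment preservation).** *Fix an even $q\ge4$, $\eta>0$, and $\delta\in(0,1)$. Suppose $\|Pg\|\le\Gamma$ almost surely. Draw $n$ independent protected inputs, independently of $J$, and put*
$$\xi=16\Gamma^q\log(2d^{q/2}/\delta)/n.$$
*From their projected gradients, one can compute $\overline M$ in $n\,d^{O_{q,\eta}(1)}$ operations so that, with probability at least $1-\delta$,*
$$M_q\le\overline M\le2d^\eta\max\{M_q,\xi^{1/q}\}. \tag{5}$$
*On this event the following statements hold.*

*(a) If $\nu(m_0\le\gamma)\le b$ for some $\gamma>0$, and all protected margins have Hessian norm at most $L$ on the radius-$\rho$ ball, then*
$$R_\nu(\rho)\le b+\left(\frac{\rho\overline M+L\rho^2/2}{\gamma}\right)^q. \tag{6}$$

*(b) Suppose $m_\Delta=\gamma+\langle g,\Delta\rangle$, $0<M_q\le KM_2$, $\xi\le M_q^q$, and $0<\epsilon\le1/(4K^4)$. Then the radius $\widehat\rho=\gamma\epsilon^{1/q}/\overline M$ has risk at most $\epsilon$. Every radius with risk at most $\epsilon$ is at most $4Kd^\eta\epsilon^{-1/q}\widehat\rho$.*

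Inequality (6) is the $q$-th-power version of the Markov argument in Anonymous (2026, Theorem 1). The contribution is the efficient bound (5). The proof is in Appendix C.1.

**A regime where both earlier routes fail.** Take affine margins, gradients uniform on the unit sphere, and $\epsilon=1/d$. The true safe radius has order $\gamma\sqrt{d/\log d}$, while the spectral and pointwise certificates both stop at $\gamma$. With $O_q(d^{q/2}\log(d/\delta))$ samples, Theorem 3 comes within $O_q(d^{\eta+1/q})$ of the true radius. The gate does not need to know that the distribution is spherical.

**Mean drift from a corrupted pool.** The mean gradient determines systematic first-order drift. The search algorithm also lets us estimate it when part of the pool has been replaced adversarially.

**Corollary 4 (Robust mean estimation).** *Fix an even $q\ge4$ and $\eta>0$. Suppose $x_1,\dots,x_n\in\mathbb R^d$ contain an unknown subset $I$ of size at least $(1-\alpha)n$, where $\alpha\le1/10$. Let $\mu$ be its mean, and assume*
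$$\frac1n\sum_{i\in I}\langle x_i-\mu,v\rangle^q\le1\qquad\text{for all unit }v.$$
*Then $n^2d^{O_{q,\eta}(1)}$ operations suffice to find $\widehat\mu$ with $\|\widehat\mu-\mu\|\le8d^\eta\alpha^{1-1/q}$.*

The statistically optimal error has order $\alpha^{1-1/q}$. The previous polynomial-time guarantee had order $\min\{\sqrt\alpha,\ d^{1/4-1/(2q)}\alpha^{1-1/q}\}$ (Hopkins and Tiegel, 2026). Appendix C.2 combines Theorem 2 with the standard filtering method (Diakonikolas et al., 2017; Steinhardt et al., 2018).

## 6 LIMITS AND IMPLICATIONS

**What is established.** For even $q$, no fixed power of the dimension is a barrier to approximating the $2\to q$ norm in polynomially many operations. The guarantee covers every matrix and includes a witnessing direction.

**What remains limited.** The catalogue uses tensor powers of enormous constant degree, so the algorithm is not practical. We do not treat non-even $q$, and we do not claim a sum-of-squares proof of the upper bound.

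The gate assumes exact anchors and inherits the need for a valid curvature bound. Its comparison with the true safe radius requires the additional hypotheses of Theorem 3(b). Without them, rare large gradients can make any moment bound conservative.

## 7 CONCLUSION

A preservation certificate need not choose between second moments and individual gradient lengths. Every fixed even moment can be certified, in polynomially many operations, at an arbitrarily small power loss in dimension. The main remaining question is how small the running-time exponent can be made.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been checked by a proof assistant.

## A TENSOR-POWER SEARCH: COMPLETE PROOF

Fix $h\ge2$ and a nonzero form $T$; the zero form is trivial. We identify $V_s^{\otimes r}$ with $V_{rs}$. A subspace $E\subseteq V_s$ has *degree* $s$, and $P_E$ is its orthogonal projector.

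### A.1 SEPARATING THE ARGUMENTS OF A TENSOR

**Lemma 5.** *Given a form $S$ on Euclidean spaces $W_1,\dots,W_h$ with $\|S\|_F=1$, one can compute integers $1\le r_i\le2^{h-1}$ and unit vectors $\chi_i\in W_i^{\otimes r_i}$ such that, for all $w_i\in W_i$,*
$$|S(w_1,\dots,w_h)|\le\prod_i|\langle\chi_i,w_i^{\otimes r_i}\rangle|^{1/r_i}.$$

*Proof.* We use induction on the number of arguments. With one argument, take $\chi_1=S$ and $r_1=1$.

Otherwise, write $S(w_1,\dots,w_h)=w_1^\top Aw'$, where $w'=w_2\otimes\dots\otimes w_h$. The singular value decomposition and Cauchy–Schwarz give
$$|w_1^\top Aw'|^2\le\big(w_1^\top(AA^\top)^{1/2}w_1\big)\big(w'^\top(A^\top A)^{1/2}w'\big).$$
Both square roots have Frobenius norm one. Take the first as $\chi_1$, with $r_1=2$. The second factor is a form of Frobenius norm one evaluated at $w_2^{\otimes2},\dots,w_h^{\otimes2}$. Apply the induction hypothesis to it and take square roots. This doubles each remaining $r_i$. ∎

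### A.2 BLOCKS AND THE CATALOGUE

A *block* of degree $s$ is a tuple $\mathbf E=(E_1,\dots,E_h)$ of nonzero subspaces of $V_s$. Let $T_{\mathbf E}$ be $T^{\otimes s}$ with its $i$-th argument projected onto $E_i$. Write
$$F=\|T_{\mathbf E}\|_F^2,\qquad N_i=\dim E_i,\qquad N=\prod_iN_i.$$
The $i$-th *marginal* is the positive semidefinite operator $\varrho_i$ on $E_i$ defined by
$$\langle y,\varrho_iy\rangle=\|T_{\mathbf E}(\cdot,\dots,y,\dots,\cdot)\|_F^2,$$
with $y$ in position $i$. Its trace is $F$. Call the block *$\Phi$-flat* if $\|\varrho_i\|\le\Phi/N_i$ for every $i$.

Order an orthonormal eigenbasis of $\varrho_i$ by decreasing eigenvalue. For $j\ge0$, the eigenvectors with indices in $[2^j,2^{j+1})$ span a *band* of $E_i$. There are at most $1+\log_2N_i$ bands, and they decompose $E_i$ orthogonally.

On the $j$-th band $E'$, the eigenvalues are at most $F/2^j\le F/\dim E'$. Restricting other arguments can only decrease a marginal. Hence **choosing one band of each $E_i$ gives an $F$-flat block**, where $F$ refers to the original block.

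Start with $\mathcal C_0=\{V_1\}$, and put $D_0=2^h$ and $D_{t+1}=D_t^2$. Form $\mathcal C_{t+1}$ by adding the following nonzero subspaces to $\mathcal C_t$:

1. The powers $E^{\otimes r}$, for $E\in\mathcal C_t$ and $r\le D_t$.
2. The images $P_E(E')$, for $E,E'\in\mathcal C_t$ of equal degree.
3. All bands of all blocks from $\mathcal C_t$.
4. For each block from $\mathcal C_t$ with $F>0$, the lines spanned by the vectors $\chi_i$ of Lemma 5, applied to $T_{\mathbf E}/\sqrt F$.

Degrees in $\mathcal C_t$ are at most $D_t$. For fixed $h$ and $t$, the catalogue has polylogarithmically many members and can be computed in $d^{O_{h,t}(1)}$ operations. Choices among eigenbases are arbitrary. A catalogue for $T$ is also a catalogue for every positive multiple of $T$.

Call $T$ *tame to level $t$* if every block from $\mathcal C_t$ satisfies $F\le\sqrt N$.

### A.3 MEASURING CONCENTRATION

For $w\in V_s$ and $0\le c\le1/2$, define
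$$[w]_{c,t}=\max\left\{\left(\frac{\|P_Ew^{\otimes r}\|}{(\dim E)^{c/2}}\right)^{1/r}: r\ge1,\ E\in\mathcal C_t\text{ of degree }rs\right\}.$$
An empty maximum is zero. This quantity is homogeneous in $w$ and nondecreasing in $t$.

**Lemma 6.** *Let $w\in V_s$, let $E\in\mathcal C_t$ have degree $s$, and let $0\le c\le c'\le1/2$. Then:*

*(i) $[w]_{c,t}\le\|w\|$ and $[w^{\otimes r}]_{c,t}\le[w]_{c,t}^r$.*

*(ii) $\|P_Ew\|\le(\dim E)^{c/2}[w]_{c,t}$.*

*(iii) $[P_Ew]_{c,t}\le(\dim E)^{(c'-c)/2}[w]_{c',t+2}$.*

*Proof.* Parts (i) and (ii) follow from the definition.

For (iii), take $E'\in\mathcal C_t$ of degree $rs$. Since $r\le D_t$, we have $E^{\otimes r}\in\mathcal C_{t+1}$. Thus $E''=P_{E^{\otimes r}}(E')$ is zero or belongs to $\mathcal C_{t+2}$, and
$$\dim E''\le\min\{\dim E',(\dim E)^r\}.$$
For a unit $y\in E'$, the vector $P_{E^{\otimes r}}y$ lies in $E''$ and has norm at most one. Therefore
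$$\|P_{E'}(P_Ew)^{\otimes r}\|\le\|P_{E''}w^{\otimes r}\|\le(\dim E')^{c/2}(\dim E)^{r(c'-c)/2}[w]_{c',t+2}^r.$$
Divide by $(\dim E')^{c/2}$, take $r$-th roots, and maximize. ∎

When a block from $\mathcal C_t$ is fixed and $w\in E_i$, write
$$|w|_{c,t}=N_i^{c/2}[w]_{c,t}.$$
Lemma 6 gives
$$\|w\|\le|w|_{c,t}\le|w|_{c',t+2}\qquad(c\le c'). \tag{7}$$

### A.4 THE INDUCTIVE STATEMENT

Write $X\lesssim Y$ if $X\le(2+\log_2d)^CY$. The constant $C$ may depend on $h$ and on the exponents and catalogue levels involved. It never depends on $d$, $T$, or the vectors.

For $0\le c\le1/2$ and $a\ge0$, let $\mathsf H(c,a)$ be the following statement.

> For every $t$ there is $t'\ge t$, depending only on $h,c,a,t$, with this property. If $T$ is tame to level $t'$, then every block from $\mathcal C_t$ and all $w_i\in E_i$ satisfy
> $$|T_{\mathbf E}(w_1,\dots,w_h)|\lesssim F^cN^a\prod_i[w_i]_{c,t'}. \tag{8}$$

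If one $t'$ works, every larger one works. Blocks with $F=0$ satisfy (8) trivially.

**Lemma 7.** *$\mathsf H(1/2,0)$ holds, and $\mathsf H(c,1/4)$ holds for every $0\le c\le1/2$.*

*Proof.* Lemma 5 and the fourth catalogue operation give
$$|T_{\mathbf E}(w_1,\dots,w_h)|\le\sqrt F\prod_i[w_i]_{c,t+1}$$
for every $c$, because the subspaces involved are lines. This proves the first claim. For the second, tameness gives $F^{1/2-c}\le N^{1/4}$. ∎

### A.5 A GRADIENT IS MORE SPREAD THAN ITS ARGUMENTS

**Lemma 8.** *Assume $\mathsf H(c,a)$. Let $c\le c'\le\min\{c+2a,1/2\}$ and $\sigma>0$. For every $t$ there is $t'\ge t$ such that the following holds whenever $T$ is tame to level $t'$.*

*Let $\mathbf E$ be a $\Phi$-flat block from $\mathcal C_t$, with $\Phi>0$. Let $Q\ge\max\{\Phi,N\}$ and $Z=\Phi^cN^{a-c/2}$. Fix $i$ and vectors $w_j\in E_j$ for $j\ne i$. Define $u\in E_i$ by*
$$\langle u,y\rangle=Z^{-1}T_{\mathbf E}(w_1,\dots,w_{i-1},y,w_{i+1},\dots,w_h).$$
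*Then*
$$|u|_{c',t}\lesssim Q^\sigma\prod_{j\ne i}|w_j|_{c,t'}. \tag{9}$$

*Proof.* We take $i=1$; the other positions are identical. For a level $\ell\ge t$, let $\ell'$ be the level supplied by $\mathsf H(c,a)$ for blocks from $\mathcal C_{\ell+2}$. Put $\ell^+=\ell'+2$.

Choose $k\ge1$ with $2^{-k}\le\sigma$. Define $\ell_0=t$, $\ell_{m+1}=\ell_m^+$, and $t'=\ell_k$. If some $w_j$ is zero, there is nothing to prove. Otherwise, (7) and homogeneity let us assume $|w_j|_{c,t'}=1$ for $j\ge2$.

**One step.** We claim that, for $\ell\in\{\ell_0,\dots,\ell_{k-1}\}$,
$$|u|_{c',\ell}^2\lesssim|u|_{c',\ell^+}. \tag{10}$$

Let $s$ be the degree of $\mathbf E$, and take $E'\in\mathcal C_\ell$ of degree $rs$. Set
$$E_0=P_{E_1^{\otimes r}}(E'),\qquad N_0=\dim E_0,\qquad z=P_{E_0}u^{\otimes r}.$$
As in Lemma 6, $\|P_{E'}u^{\otimes r}\|\le\|z\|$ and $N_0\le\min\{\dim E',N_1^r\}$. We may assume $z\ne0$.

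The block $(E_0,E_2^{\otimes r},\dots,E_h^{\otimes r})$ comes from $\mathcal C_{\ell+2}$. By flatness, its squared Frobenius norm is
$$\operatorname{tr}(P_{E_0}\varrho_1^{\otimes r})\le N_0(\Phi/N_1)^r.$$
The definition of $u$ gives
$$Z^r\|z\|^2=Z^r\langle z,u^{\otimes r}\rangle=T^{\otimes rs}(z,w_2^{\otimes r},\dots,w_h^{\otimes r}).$$
Lemma 6 bounds the arguments by
$$[z]_{c,\ell'}\le N_0^{(c'-c)/2}[u]_{c',\ell^+}^r,\qquad [w_j^{\otimes r}]_{c,\ell'}\le N_j^{-rc/2}.$$
Applying $\mathsf H(c,a)$ to this block yields
$$Z^r\|z\|^2\lesssim N_0^{\,c+a+(c'-c)/2}\left(\frac{\Phi^c}{N_1^c}\,[u]_{c',\ell^+}\prod_{j\ge2}N_j^{a-c/2}\right)^r.$$

Divide by $N_0^{c'}$. The remaining exponent of $N_0$ is $a-(c'-c)/2$, which is nonnegative by assumption. We may therefore replace $N_0$ by $N_1^r$ on the right. Taking $r$-th roots gives
$$\left(\frac{\|z\|^2}{N_0^{c'}}\right)^{1/r}\lesssim Z^{-1}\Phi^cN^{a-c/2}N_1^{-c'/2}[u]_{c',\ell^+}=N_1^{-c'/2}[u]_{c',\ell^+}.$$
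The left side is at least the square of the term contributed by $E'$ to $[u]_{c',\ell}$. Maximizing over $E'$ and multiplying by $N_1^{c'}$ proves (10).

**Ending the recursion.** By (7), $\|w_j\|\le1$. Flatness then gives $\|u\|\le Z^{-1}(\Phi/N_1)^{1/2}$. Since $Q\ge N\ge1$,
$$|u|_{c',t'}\le N_1^{c'/2}\|u\|\le\Phi^{1/2-c}N^{c/2}\le Q.$$
Applying (10) a total of $k$ times gives $|u|_{c',t}\lesssim Q^{2^{-k}}\le Q^\sigma$. ∎

### A.6 IMPROVING THE EXPONENT

**Lemma 9.** *Assume $\mathsf H(c,a)$ and $\mathsf H(c',a')$, where $c\le c'\le\min\{c+2a,1/2\}$. Put*
$$\bar a=(1-2^{-h})a+2^{-h}a'.$$
*Then $\mathsf H(c,\bar a+\sigma)$ holds for every $\sigma>0$.*

*Proof.* Fix $t$. Let $t_h$ be the level supplied by $\mathsf H(c',a')$ for blocks from $\mathcal C_{t+1}$. For $i=h,h-1,\dots,1$, let $t_i'$ be the level supplied by Lemma 8 for level $t_i$, and put $t_{i-1}=t_i'+2$. Assume $T$ is tame to level $t_0+2$.

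**Flat blocks.** Let $\mathbf E$ be a $\Phi$-flat block from $\mathcal C_{t+1}$ with $0<F\le\Phi$. Take $Q\ge\max\{\Phi,N\}$ and $Z=\Phi^cN^{a-c/2}$. Let $w_i\in E_i$ satisfy $|w_i|_{c,t_0}=1$.

Define $u_i\in E_i$ successively by
$$\langle u_i,y\rangle=Z^{-1}T_{\mathbf E}(u_1,\dots,u_{i-1},y,w_{i+1},\dots,w_h).$$
For $j<i$, inequality (7) gives $|u_j|_{c,t_i'}\le|u_j|_{c',t_j}$. Lemma 8 and induction on $i$ therefore give
$$|u_i|_{c',t_i}\lesssim Q^{2^{i-1}\sigma}. \tag{11}$$

For $0\le i\le h$, put
$$y_i=Z^{-1}T_{\mathbf E}(u_1,\dots,u_i,w_{i+1},\dots,w_h).$$
For $i\ge1$, we have $y_{i-1}=\langle u_i,w_i\rangle$ and $y_i=\|u_i\|^2$. Since $\|w_i\|\le1$, it follows that $y_{i-1}^2\le y_i$. Thus $|y_0|^{2^h}\le y_h$.

Now apply $\mathsf H(c',a')$ to $u_1,\dots,u_h$. Using $t_h\le t_i$ and (11),
$$y_h\lesssim Z^{-1}F^{c'}N^{a'-c'/2}Q^{2^h\sigma}.$$
Tameness and $F\le\Phi$ imply $F^{c'}\le\Phi^cN^{(c'-c)/2}$. Consequently
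$$y_h\lesssim N^{a'-a}Q^{2^h\sigma},\qquad |y_0|\lesssim N^{(a'-a)/2^h}Q^\sigma.$$
Undoing the normalization, we obtain for arbitrary $w_i\in E_i$
$$|T_{\mathbf E}(w_1,\dots,w_h)|\lesssim\Phi^cN^{\bar a}Q^\sigma\prod_i[w_i]_{c,t_0}. \tag{12}$$

**General blocks.** Take a block from $\mathcal C_t$, with parameters $F>0$ and $N$. Expand each $w_i$ into its bands. This produces at most $(1+D_t\log_2d)^h$ terms.

Each term lies on an $F$-flat block from $\mathcal C_{t+1}$, with squared Frobenius norm at most $F$ and dimension product at most $N$. Because $F\le\sqrt N$, we may apply (12) with $\Phi=F$ and $Q=N$. For each band $E'$, Lemma 6(iii) gives
$$[P_{E'}w_i]_{c,t_0}\le[w_i]_{c,t_0+2}.$$
Since $\bar a\ge0$, summing the terms proves (8) with exponent $\bar a+\sigma$ and level $t_0+2$. ∎

**Lemma 10.** *$\mathsf H(0,a)$ holds for every $a>0$.*

*Proof.* Fix an integer $k\ge1$. Put $\tau=1/(4k)$ and $c_j=2j\tau$ for $0\le j\le k$. We show by downward induction on $j$ that $\mathsf H(c_j,a)$ holds for every $a>\tau$. Since $c_k=1/2$, Lemma 7 gives the case $j=k$.

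Assume the claim for $j+1$, and fix $a>\tau$. Choose $a'>\tau$ and $\sigma>0$ with $a'+2^h\sigma<a$. Define
$$a_0=1/4,\qquad a_{m+1}=(1-2^{-h})a_m+2^{-h}a'+\sigma.$$
Every $a_m$ is at least $\tau$, so $c_{j+1}\le c_j+2a_m$. Lemma 7 gives $\mathsf H(c_j,a_0)$, and Lemma 9 then gives $\mathsf H(c_j,a_m)$ for every $m$.

The sequence converges to $a'+2^h\sigma<a$, so finitely many steps prove $\mathsf H(c_j,a)$. This completes the induction. Finally, $k$ was arbitrary. ∎

All catalogue levels in this argument are given by explicit finite recursions that do not involve $T$ or $d$.

### A.7 PROOF OF THEOREM 1

Put $a=\eta/(4h)$, and let $t'$ be the level supplied by $\mathsf H(0,a)$ for $t=0$. Compute $\mathcal C_{t'}$ and
$$\beta=\max_{\mathbf E}\big(F/\sqrt N\big)^{1/(2s)},$$
where the maximum runs over its blocks and $s$ is the degree of the block. Since $T\ne0$, we have $\beta>0$.

The form $T/\beta$ is tame to level $t'$. Apply (8) to the block $(V_1,\dots,V_1)$ and use Lemma 6(i). This gives $\|T\|\lesssim d^{\eta/4}\beta$, so
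$$\|T\|\le C_0d^{\eta/2}\beta \tag{13}$$
for a constant $C_0=C_0(h,\eta)$.

For a maximizing block, choose an orthonormal basis $(e_{i,k})_k$ of each $E_i$. The vectors
$$z_i=N_i^{-1/2}\sum_ke_{i,k}\otimes e_{i,k}\in V_{2s}$$
have unit norm, and
$$T^{\otimes2s}(z_1,\dots,z_h)=\frac1{\sqrt N}\sum_{k_1,\dots,k_h}T^{\otimes s}(e_{1,k_1},\dots,e_{h,k_h})^2=\beta^{2s}.$$

To remove $C_0$, choose a constant $m\ge1$ with $C_0\le2^{m\eta/2}$, and run this procedure on $T^{\otimes m}$. Its score satisfies
$$\|T\|^m\le\|T^{\otimes m}\|\le C_0d^{m\eta/2}\beta\le d^{m\eta}\beta.$$
The resulting vectors satisfy (2) on $2sm$ copies. ∎

## B ROUNDING: PROOF OF THEOREM 2

Let $g_1,\dots,g_n$ be the rows of $G$, and compute
$$T(w_1,\dots,w_q)=\sum_j\prod_{i=1}^q\langle g_j,w_i\rangle.$$
Because $q$ is even, Hölder's inequality gives $\|T\|=\|G\|_{2\to q}^q$. For $z\in V_s$, put
$$f_s(z)=T^{\otimes s}(z,\dots,z)=\sum_{j_1,\dots,j_s}\langle g_{j_1}\otimes\dots\otimes g_{j_s},z\rangle^q.$$

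Apply Theorem 1 with $h=q$ and exponent $q\eta$. Hölder's inequality gives
$$T^{\otimes s}(z_1,\dots,z_q)\le\prod_if_s(z_i)^{1/q}.$$
Thus one returned unit vector $z$ satisfies $f_s(z)\ge(d^{-q\eta}\|T\|)^s$.

It remains to find a unit $u\in\mathbb R^d$ with $f_1(u)\ge f_s(z)^{1/s}$. We use induction on $s$, and may assume $s\ge2$ and $f_s(z)>0$. In an orthonormal basis $(e_k)$ of $V_{s-1}$, write
$$z=\sum_ku_k\otimes e_k,\qquad \zeta_j=\sum_k\langle g_j,u_k\rangle e_k.$$
Omitting zero vectors, define
$$A=\max_kf_1(u_k/\|u_k\|),\qquad B=\max_jf_{s-1}(\zeta_j/\|\zeta_j\|).$$
The triangle inequality in $\ell_{q/2}$ and $\sum_k\|u_k\|^2=1$ give
$$\sum_j\|\zeta_j\|^q=\sum_j\Big(\sum_k\langle g_j,u_k\rangle^2\Big)^{q/2}\le\Big(\sum_k\|Gu_k\|_q^2\Big)^{q/2}\le A.$$
Therefore
$$f_s(z)=\sum_jf_{s-1}(\zeta_j)\le AB\le\max\{A,B^{1/(s-1)}\}^s.$$
Return the better of the best normalized $u_k$ and the vector obtained recursively from the best normalized $\zeta_j$.

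Once $T$ is stored, each evaluation costs $d^{O_{q,\eta}(1)}$ operations. Each of the boundedly many rounds needs at most $n+d^s$ evaluations. This proves (4) and the running time. ∎

## C PRESERVATION AND MEAN DRIFT

### C.1 PROOF OF THEOREM 3

**A confidence bound.** Work in orthonormal coordinates on $\ker J$. Let $X=(Pg)^{\otimes q/2}$ and $\Sigma=\mathbb EXX^\top$, and let $\widehat\Sigma$ be its empirical counterpart. We claim that, with probability at least $1-\delta$,
$$\Sigma\preceq2\widehat\Sigma+\xi I,\qquad \widehat\Sigma\preceq2\Sigma+\xi I. \tag{14}$$
Since $\|X\|^2\le\Gamma^q$, this is immediate if $\xi\ge\Gamma^q$.

Otherwise, we use the following consequence of matrix Chernoff (Tropp, 2012, Theorem 1.1). If independent $D\times D$ matrices satisfy $0\preceq Y_k\preceq\lambda I$ and $\sum_k\mathbb EY_k=I$, then $I/2\preceq\sum_kY_k\preceq2I$ except with probability $2De^{-1/(8\lambda)}$. Take
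$$Y_k=\frac1n(\Sigma+\xi I)^{-1/2}(X_kX_k^\top+\xi I)(\Sigma+\xi I)^{-1/2},$$
with $D=d^{q/2}$ and $\lambda=2\Gamma^q/(n\xi)$. The failure probability is at most $\delta$, and rearranging proves (14).

Let $\widehat M_q$ be the empirical version of (1). Testing (14) on $v^{\otimes q/2}$ gives
$$M_q^q\le2\widehat M_q^q+\xi,\qquad \widehat M_q^q\le2M_q^q+\xi.$$
Theorem 2 computes $\beta$ with $\beta\le\widehat M_q\le d^\eta\beta$. Set $\overline M=(2d^{q\eta}\beta^q+\xi)^{1/q}$. Then
$$M_q^q\le\overline M^q\le d^{q\eta}(4M_q^q+3\xi).$$
Since $7^{1/q}\le2$, this proves (5).

**Part (a).** Fix a permitted $\Delta$. By Taylor's theorem, an input with $m_0>\gamma$ can flip only if $|\langle g,\Delta\rangle|+L\rho^2/2\ge\gamma$. The left side has $L_q(\nu)$ norm at most $\rho\overline M+L\rho^2/2$. Markov's inequality gives (6) uniformly in $\Delta$.

**Part (b).** A flip in the affine model requires $|\langle g,\Delta\rangle|\ge\gamma$. Markov's inequality therefore gives $R_\nu(\widehat\rho)\le\epsilon$.

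Choose $v$ attaining $M_2$, and let $Y=\langle g,v\rangle$. Then $\mathbb EY^4\le M_q^4\le K^4M_2^4$. The Paley–Zygmund inequality gives
$$\Pr(|Y|\ge M_2/2)\ge\frac9{16K^4}.$$
One of the updates $\pm2\gamma v/M_2$ consequently flips mass at least $9/(32K^4)>\epsilon$. Every safe radius is thus at most $2\gamma/M_2$. By (5), $\overline M\le2d^\eta KM_2$, which proves the comparison. ∎

### C.2 PROOF OF COROLLARY 4

Start with weights $p_i=1/n$. In each round, let $\widehat\mu=\sum_ip_ix_i/\sum_ip_i$, and for unit $v$ put
$$\sigma_v=\Big(\sum_ip_i\langle x_i-\widehat\mu,v\rangle^q\Big)^{1/q}.$$
Theorem 2 finds a unit $u$ with $\max_v\sigma_v\le d^\eta\sigma_u$. Stop if $\sigma_u\le5$. Otherwise, set $\tau_i=\langle x_i-\widehat\mu,u\rangle^q$ and replace $p_i$ by $p_i(1-\tau_i/\tau_{\max})$. Here the maximum is over indices of positive weight.

We maintain that the weight removed from $I$ is at most the weight removed from its complement, and hence at most $\alpha$. In particular, $p(I)\ge1-2\alpha$. The definitions of the two means give
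$$p(I)(\widehat\mu-\mu)=\sum_{i\notin I}p_i(x_i-\widehat\mu)-\sum_{i\in I}(1/n-p_i)(x_i-\mu).$$
By Hölder's inequality,
$$|\langle\widehat\mu-\mu,v\rangle|\le\frac{\alpha^{1-1/q}}{1-2\alpha}(1+\sigma_v)\le\frac{1+\sigma_v}{4}. \tag{15}$$

If $\sigma_u>5$, Minkowski's inequality gives
$$\Big(\sum_{i\in I}p_i\tau_i\Big)^{1/q}\le1+\frac{1+\sigma_u}{4}\le\frac{\sigma_u}{2}.$$
At most a $2^{-q}$ fraction of the weight removed in this round comes from $I$, so the invariant persists.

Each round that does not stop sets a positive weight to zero, so there are at most $n$ rounds. At termination, $\sigma_v\le5d^\eta$ for all $v$. The first inequality in (15) gives $\|\widehat\mu-\mu\|\le8d^\eta\alpha^{1-1/q}$. ∎
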